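# Error Exponents of Finite-Field Matrix Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the probability of error can decay when a matrix channel is used many times. In each use, $n$ packets of length $m$ over $\mathbb F_q$ are corrupted by a uniformly random error matrix of rank $t$, where $1\le t<n$. For the additive matrix channel with $m\ge 2n$, the reliability function is shown to equal $C-R$, to within 15 bits, at every rate $R$ above the zero-error capacity and up to the capacity $C$. The gap is $O(1/q)$ bits, uniformly in the matrix size. For the additive-multiplicative matrix channel with $m\ge 3n$, the reliability function is infinite up to the rate of lifted Gabidulin codes. Beyond a window of $\log_2(n+1)+2$ bits above that rate, it is shown to lie within $2\log_2(n+1)+24$ bits of an explicit piecewise linear function. The converses apply to all codes, linear or not, and are exact in $q$-ary units in the limit of large field size.

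**Index Terms:** Error exponents, matrix channels, network coding, reliability function, zero-error capacity.

## I. Introduction

In linear network coding, packets are mixed on their way to the destination, and so are any corrupt packets that enter the network. Silva, Kschischang and Kötter [1] modeled random errors of this kind by two channels on $n\times m$ matrices. The *additive matrix channel* (AMC) and the *additive-multiplicative matrix channel* (AMMC) are given, respectively, by
$$Y=X+W\qquad\text{and}\qquad Y=A(X+W).$$
Here $W$ is uniform among the matrices of rank $t$, $A$ is uniform among the nonsingular matrices, and $A,W,X$ are independent.

The capacities of these channels are well understood. Building on Montanari and Urbanke [2], the authors of [1] found them to be approximately $(n-t)(m-t)$ and, for $m\ge2n$, $(n-t)(m-n)$. Blackburn and Claridge [3] treated the AMMC for the remaining shapes.

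Less is known about the probability of error. For $n\le m$ and $2t<n$, maximum-rank-distance (MRD) codes [4], [5] make no errors on the AMC at rate $m(n-2t)$. Above this rate, error trapping [1] spends roughly $n+m$ symbols for each factor of $q$ in failure probability, whereas a random code spends one symbol. Tan, Balzano and Draper [6] found the exponent of the random linear ensemble under minimum-rank decoding, and Gadouleau and Yan [7] analyzed bounded-distance decoders. These results concern particular ensembles or decoders. Since algebraic codes beat random codes by an infinite margin at the zero-error rate, one may ask whether any of this advantage survives at higher rates.

The classical converses do not settle the question. The sphere-packing exponent [8] of the AMC is infinite at every rate below capacity. The zero-rate bound of [8] and the genie-aided bound of Somekh-Baruch [9] require the zero-error capacity to vanish. When it is positive, the bounds of Dalai and Polyanskiy [10] leave a gap even for typewriter channels.

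We show that, for sufficiently long packets, almost none of the advantage survives. Our results, for $1\le t<n$, are the following.

- For the AMC with $m\ge2\max\{t,n-t\}$, we determine the reliability function to within an absolute constant number of bits. At the zero-error capacity it falls from infinity essentially to the random coding line (Theorem 4).
- For the AMMC with $m\ge n+2\max\{t,n-t\}$, we determine it to within $O(\log n)$ bits, outside a window of rates of width $O(\log n)$ bits (Theorem 8). The best input rank depends on the rate. In particular, the identity header, which loses capacity [1], is asymptotically optimal at lower rates when $m\ge3n$.
- For the AMC with $t=1$ and a range of rates, we find the exact exponent of one-shot codes as $q\to\infty$. It exceeds the reliability function by $n-1$ (Proposition 10).

It is not hard to show that every code above the zero-error rate has many confusable pairs of codewords. As in converses based on the distance distribution [11], [12], the difficulty is that the resulting error events may overlap, so that a few outputs with very long lists of candidates account for all the pairs. Our main step is to show that long lists themselves cause errors. In a long list, the column spaces of the candidate error matrices must intersect. Error packets along a common direction can then be changed without resolving the ambiguity, and Shearer's inequality shows that this produces enough new ambiguous outputs.

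Section II collects definitions and tools. Sections III and IV treat the AMC and the AMMC, Section V treats one-shot codes, and Section VI lists open questions.

We write $\mathcal T_{n\times m,t}$ for the set of $n\times m$ matrices of rank $t$ and $\mathcal T_{n\times m}$ for those of full rank. Column and row spaces are denoted by $\operatorname{col}$ and $\operatorname{row}$, and $x^+=\max\{x,0\}$. Logarithms are to the base $q$ unless marked otherwise. Let
$$\gamma=\prod_{i\ge1}(1-q^{-i}),\qquad \delta=\log(1/\gamma).$$
In bits, $\delta$ is less than $1.8$ and is $O(1/q)$. We use throughout the standard estimates
$$q^{k(m-k)}\le {m\brack k}\le\gamma^{-1}q^{k(m-k)},\qquad \gamma q^{nm}\le|\mathcal T_{n\times m}|\le q^{nm},\tag{1}$$
where ${m\brack k}$ is the number of $k$-dimensional subspaces of $\mathbb F_q^m$.

## II. Reliability of Matrix Channels

An $(M,\ell)$ code assigns to each of $M$ equally likely messages $w$ a sequence $x(w)=(x_1(w),\dots,x_\ell(w))$ of inputs. These are sent in $\ell$ independent channel uses, or *shots*. The assignment need not be injective. Let $P_e$ be the average error probability under optimal decoding, and let $P_e^*(M,\ell)$ be its minimum over codes. The *reliability function* is
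$$E(R)=\limsup_{\ell\to\infty}-\frac1\ell\log P_e^*(\lceil q^{\ell R}\rceil,\ell).$$

Call a channel *$c$-flat* if, for some $N$, each input has exactly $N$ possible outputs, all equally likely, and the output alphabet has at most $Nq^c$ elements. A product of flat channels is flat, and the parameters $c$ add. For a given code, the *list* $\Lambda(y)$ is the set of messages that can produce the output $y$.

**Lemma 1.** *Let $M$ messages be sent over a $c$-flat channel. Given $y$, the message is uniform on $\Lambda(y)$. Moreover,*
$$P\big[|\Lambda(Y)|\ge \tfrac12Mq^{-c}\big]\ge\tfrac12,\qquad P_e\ge\tfrac12P\big[|\Lambda(Y)|\ge2\big].$$

*Proof:* Every possible pair $(w,y)$ has probability $1/(MN)$. This gives uniformity and the second bound. Summing $|\Lambda(y)|/(MN)$ over the outputs with $|\Lambda(y)|<\frac12Mq^{-c}$ gives the first. ∎

We will also apply Lemma 1 to a subset of the shots. Given their outputs, what remains is a code on the other shots whose message set is the list.

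**Lemma 2.** *Let $0\le d\le t<m$, $F,F'\in\mathcal T_{(t-d)\times m}$ and $\Delta\in\mathbb F_q^{d\times m}$. If $Z$ is uniform on $\mathbb F_q^{d\times m}$, then $\left[\begin{smallmatrix}F\\Z\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}F'\\Z+\Delta\end{smallmatrix}\right]$ both have rank $t$ with probability at least $\gamma^2$.*

*Proof:* Each has rank $t$ with probability at least $\theta=\prod_{i\ge2}(1-q^{-i})$, so both do with probability at least $2\theta-1$. For $q=2$, we have $2\theta-1>0.15>\gamma^2$. For $q\ge3$, we have $2\theta-1\ge1-\frac{2}{q(q-1)}\ge1-\frac1q\ge\gamma$. ∎

The last tool is a form of Shearer's inequality [13].

**Lemma 3.** *Let $S$ have density $\alpha>0$ in a finite product set $\prod_p\mathcal Z_p$. Let $J$ be a random set of coordinates that contains each coordinate with probability at least $\phi$. Let $S_J$ be obtained from $S$ by letting the coordinates in $J$ vary freely. Then the expected density of $S_J$ is at least $\alpha^{1-\phi}$.*

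*Proof:* Take $Z$ uniform on $S$. The numbers $\epsilon_p=\log|\mathcal Z_p|-H(Z_p\mid Z_1,\dots,Z_{p-1})$ are nonnegative and sum to $-\log\alpha$. Since conditioning reduces entropy, the density $\alpha_J$ of $S_J$ satisfies
$$-\log\alpha_J\le\sum_{p\notin J}\log|\mathcal Z_p|-H\big((Z_p)_{p\notin J}\big)\le\sum_{p\notin J}\epsilon_p.$$
Average over $J$ and apply Jensen's inequality. ∎

## III. The Additive Matrix Channel

Assume $1\le t<n\le m$, and let
$$C=nm-\log|\mathcal T_{n\times m,t}|,\qquad C^*=(n-t)(m-t),\qquad C_0=m(n-2t)^+.$$
The AMC is $C$-flat and has capacity $C$ [1]. Since $|\mathcal T_{n\times m,t}|={n\brack t}|\mathcal T_{t\times m}|$, (1) gives $|C-C^*|\le\delta$.

### A. The Reliability Function

**Theorem 4.** *Assume $m\ge2\max\{t,n-t\}$. The reliability function of the AMC is infinite for $0<R\le C_0$. For $C_0<R\le C$,*
$$C-R\le E(R)\le C-R+8\delta.$$

*Remark:* For $2t<n$, some correction to $C-R$ is needed at finite $q$. As in [10], use unions of cosets of a zero-error code, here a linear MRD code of distance $2t+1$. This induces a channel on the $q^{2tm}$ cosets. Its Bhattacharyya coefficient is not constant and has mean $q^{-(C-C_0)}$. The expurgated bound [14] and Jensen's inequality therefore give $\lim_{R\downarrow C_0}E(R)>C-C_0$.

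The proof of Theorem 4 occupies the rest of this section.

### B. Outputs Common to Two Inputs

Let $v=\min\{n,2t\}$, so that $C_0=m(n-v)$ and
$$C^*-C_0=(v-t)(m-n+v-t).\tag{2}$$
Let $V\subseteq\mathbb F_q^n$ be a subspace of dimension $v$. For an $n\times m$ matrix $X$ with $\operatorname{col}X\subseteq V$, put $h=\min\{\operatorname{rank}X,\,v-t\}$. Define $\mathcal M(X,V)$ as the set of matrices $W$ for which $\operatorname{col}W$ and $\operatorname{col}(W-X)$ are $t$-dimensional subspaces of $V$ whose sum has dimension $t+h$. This sum equals $\operatorname{col}W+\operatorname{col}X$. The definition is symmetric:
$$W\in\mathcal M(X,V)\iff W-X\in\mathcal M(-X,V).\tag{3}$$

**Lemma 5.** *The set $\mathcal M(X,V)$ is nonempty. Let $\pi(\cdot\mid X,V)$ be the uniform distribution on it, and set $\pi=0$ if $\operatorname{col}X\not\subseteq V$.*

*(a) Under $\pi(\cdot\mid X,V)$, each value of $\operatorname{col}W$ has probability at most $\gamma^{-1}/{v\brack t}$.*

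*(b) For fixed $X$ and $W$, and a uniformly random $V$ of dimension $v$,*
$$\mathbb E\,\pi(W\mid X,V)\le\gamma^{-3}q^{\,C^*-C_0-t(n+m-t)}.$$

*Proof:* Call a $t$-dimensional subspace $U\subseteq V$ *generic* if $\dim(U+\operatorname{col}X)=t+h$. Take a $(v-t)$-dimensional subspace of $V$ that contains $\operatorname{col}X$ or is contained in it. All of its $q^{t(v-t)}$ complements in $V$ are generic.

Fix a generic $U$, and write $U+\operatorname{col}X=U\oplus G$ with $G\subseteq\operatorname{col}X$. Since $\dim G=h\le t$, there are at least $\gamma q^{th}$ linear surjections $f:U\to G$. Their graphs $U'=\{u+f(u):u\in U\}$ are distinct and satisfy
$$U+U'=U'+\operatorname{col}X=U+\operatorname{col}X.\tag{4}$$
For each such $U'$, write $U=U_0\oplus U_1$ and $U'=U_0\oplus U_2$, where $U_0=U\cap U'$. In a basis adapted to $U_0\oplus U_1\oplus U_2$, the matrix $X$ has row blocks $(X_0,X_1,X_2)$ with $t-h$, $h$ and $h$ rows. By (4), $X_1$ and $X_2$ have rank $h$. Consider
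$$W=(Z,X_1,0),\qquad W-X=(Z-X_0,0,-X_2).$$
By Lemma 2, at least $\gamma^2q^{(t-h)m}$ choices of $Z$ give both matrices rank $t$. Their column spaces are then $U$ and $U'$. Hence
$$|\mathcal M(X,V)|\ge\gamma^3q^{t(v-t)+th+(t-h)m}.\tag{5}$$

Any generic subspace can be mapped to any other by some $P\in\mathcal T_{n\times n}$ that preserves $V$ and $\operatorname{col}X$. There is then a $Q\in\mathcal T_{m\times m}$ with $PXQ=X$, and $W\mapsto PWQ$ permutes $\mathcal M(X,V)$. Thus $\operatorname{col}W$ is uniform on the generic subspaces. There are at least $q^{t(v-t)}\ge\gamma{v\brack t}$ of these, which proves (a).

For $W$ to lie in $\mathcal M(X,V)$, the space $\operatorname{col}W+\operatorname{col}X$ must have dimension $t+h$ and lie in $V$. This has probability at most $q^{-(t+h)(n-v)}$. By (5), the expectation in (b) is at most $\gamma^{-3}q^{h(m-n+v-t)-t(n+m-t)}$. Now use $h\le v-t$ and (2). ∎

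### C. A Converse for Any Block Length

For later use with the AMMC, we allow the shots to have different sizes. Let shot $j$ be an AMC with parameters $(q,n_j,m_j,t)$, where $1\le t<n_j\le m_j$, and define $C_j,C_j^*,C_{0,j},v_j$ accordingly. Put
$$K=q^{\sum_jC_{0,j}},\qquad L=\sum_jt(n_j-t),\qquad\beta=\max_j(n_j-t),$$
$$\Phi_L(s)=\max_{0\le\phi\le1}(1-\phi)(s+\phi L).$$
The function $\Phi_L$ is nonnegative and nondecreasing, and $\Phi_L(s)=s$ for $s\ge L$.

**Proposition 6.** *For any $(M,\ell)$ code with $M\ge4K$, let $s=\sum_jC_j^*-\log M$ and $B=4+\log_2M$. Then*
$$-\log P_e\le\Phi_L(s)+\beta+7\ell\delta+\log(2^{15}B^2L).$$

*Proof:* We proceed in four steps.

*Step 1: A distribution on confusable pairs.* Choose subspaces $V_j\subseteq\mathbb F_q^{n_j}$ of dimension $v_j$ and a message $w$, all uniformly and independently. Call two messages equivalent if, in every shot $j$, their inputs differ by a matrix with column space in $V_j$. There are at most $K$ classes. With probability at least $1/2$, the class of $w$ therefore has at least $M/(2K)\ge2$ members. Condition on this event.

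Choose $w'$ uniformly among the other members of the class, of which there are at least $M/(4K)$. Then draw each $W_j$ independently from $\pi(\cdot\mid x_j(w')-x_j(w),V_j)$, and set $y_j=x_j(w)+W_j$.

Let $\nu$ denote the law of $(w,w',y)$, as well as its marginals and conditionals. Both $w$ and $w'$ lie in $\Lambda(y)$, and by (3) the law is symmetric in $w$ and $w'$. Define
$$\mu_0=\Big(M\prod_j{n_j\brack t}q^{tm_j}\Big)^{-1}.$$
Lemma 5(b) and (1) give
$$\nu(w,w',y)\le\frac{8K}{M^2}\prod_j\gamma^{-3}q^{C_j^*-C_{0,j}-t(n_j+m_j-t)}\le8\gamma^{-4\ell}q^s\mu_0.\tag{6}$$
A fixed $t$-dimensional subspace $U_j$ lies in a uniform $V_j$ with probability ${v_j\brack t}/{n_j\brack t}$. So Lemma 5(a) gives
$$\nu\big(w,\ \operatorname{col}W_j=U_j\text{ for all }j\big)\le2\gamma^{-\ell}\Big(M\prod_j{n_j\brack t}\Big)^{-1}.\tag{7}$$

*Step 2: Fixing the effective list size.* By symmetry, $w$ and $w'$ have the same conditional law $\nu(\cdot\mid y)$. Consider the events
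$$\nu(w|y)\le\nu(w'|y),\qquad\nu(w'|y)\le4\nu(w'|w,y),\qquad\nu(w|y)>\frac1{8M}.$$
The first has probability at least $1/2$, again by symmetry. Summing over $w'$ shows that the second fails with probability at most $1/4$. Summing over $w$ shows that the third fails with probability at most $1/8$. Thus all three hold with probability at least $1/8$, and then
$$\nu(w,y)\,\nu(w|y)\le4\nu(w,w',y).$$
At most $B$ intervals of the form $(2^{-i-1},2^{-i}]$ cover $(1/(8M),1]$. Using (6), we obtain a number $g\ge0$ and a set $S$ of pairs $(w,y)$ in the support of $\nu$ such that $\nu(S)\ge1/(8B)$ and, on $S$,
$$\nu(w|y)\le q^{-g},\qquad\nu(w,y)\le64\gamma^{-4\ell}q^{s+g}\mu_0.\tag{8}$$

*Step 3: Long lists share directions.* Let $\mu$ be the uniform distribution on triples $(w,D,Z)$, where $D_j\in\mathcal T_{n_j\times t}$ and $Z_j\in\mathbb F_q^{t\times m_j}$. A triple determines the output $y_j=x_j(w)+D_jZ_j$. The true channel is obtained by conditioning $\mu$ on every $Z_j$ having rank $t$.

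The triples corresponding to a pair $(w,y)$ with $w\in\Lambda(y)$ have total $\mu$-measure $\mu_0$. Spread $\nu(w,y)$ evenly over them, and regard $S$ as a set of triples. Then (7) and (8) imply
$$\nu(w,D)\le2\gamma^{-\ell}\mu(w,D)\ \text{ everywhere},\qquad\nu\le64\gamma^{-4\ell}q^{s+g}\mu\ \text{ on }S.\tag{9}$$

We refer to row $i$ of $Z_j$ as *packet* $(j,i)$ and give it weight $n_j-t$. The total weight is $L$. For a set $J$ of packets, let $U_j^J$ be the span of the columns $i$ of $D_j$ with $(j,i)\in J$, and let $d_j$ be its dimension. Call a triple *$J$-shared* if some $\tilde w\in\Lambda(y)\setminus\{w\}$ satisfies
$$U_j^J\subseteq\operatorname{col}\big(y_j-x_j(\tilde w)\big)\quad\text{for all }j.$$

Given $(w,y)$, the tuple $(U_j^J)_j$ is uniform under $\nu$ on $\prod_j{t\brack d_j}$ values. For a given $y$ and a given tuple, at most one message occurs in a triple of $S$ that is not $J$-shared. Therefore, by (8) and (1),
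$$\nu(S,\text{ not }J\text{-shared})\le\sum_y\nu(y)\,q^{-g}\prod_j\frac{{n_j\brack d_j}}{{t\brack d_j}}\le\gamma^{-\ell}q^{\operatorname{wt}(J)-g}.\tag{10}$$

Now set
$$\eta=\ell\delta+\log(16BL),\qquad\sigma=\min\{L,\lfloor g-\eta\rfloor^+\},\qquad\phi=\min\Big\{1,\frac{(g-\eta-\beta)^+}{L}\Big\}.$$
Place the packets around a circle of $L$ cells, each packet occupying as many consecutive cells as its weight. Each of the $L$ windows of $\sigma$ consecutive cells defines a set $J$, consisting of the packets that lie entirely inside it. If $\sigma=L$, every packet belongs to every $J$. Otherwise, every packet lies in at least $(\sigma+1-\beta)^+$ windows. In both cases, it lies in at least a fraction $\phi$ of them.

If $\sigma=0$, then $J$ is empty and every triple in $S$ is $J$-shared, because $|\Lambda(y)|\ge2$. If $\sigma>0$, then $\operatorname{wt}(J)\le g-\eta$, so (10) is at most $1/(16BL)$. Hence the set $S^*$ of triples in $S$ that are $J$-shared for every window satisfies
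$$\nu(S^*)\ge\frac1{16B}.$$

*Step 4: Changing the shared packets.* Let $\alpha(w,D)$ be the fraction of values of $Z$ for which $(w,D,Z)\in S^*$. Using both bounds in (9), together with $\min\{1,z\}\le z^{1-\phi}$ for $z>0$, we get
$$\frac1{16B}\le64\gamma^{-4\ell}q^{(1-\phi)(s+g)}\sum_{(w,D):\,\alpha>0}\mu(w,D)\,\alpha(w,D)^{1-\phi}.$$
Apply Lemma 3 for each $(w,D)$, with the packets as coordinates and a uniformly random window. Averaging over $(w,D)$ shows that some window satisfies
$$\mu(S_J^*)\ge\frac{\gamma^{4\ell}q^{-(1-\phi)(s+g)}}{2^{10}B}.\tag{11}$$

Partition $S_J^*$ into fibers by fixing $w$, $D$ and the packets outside $J$. Each fiber contains a triple $(w,D,Z)\in S^*$, with output $y$, say. Let $\tilde w$ witness that this triple is $J$-shared. We can write $y_j-x_j(\tilde w)=\tilde D_j\tilde Z_j$ with full-rank factors, where $\tilde D_j$ agrees with $D_j$ in the columns indexed by $J$.

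Adding the same increments to the packets of $Z$ and $\tilde Z$ indexed by $J$ changes the two outputs equally. By Lemma 2, all $Z_j$ and $\tilde Z_j$ have rank $t$ on at least a fraction $\gamma^{2\ell}$ of the fiber. At those points the list contains both $w$ and $\tilde w$. By Lemma 1,
$$P_e\ge\tfrac12\gamma^{2\ell}\mu(S_J^*).\tag{12}$$

Finally, either $\phi=1$ or $g\le\phi L+\eta+\beta$. In both cases $(1-\phi)(s+g)\le\Phi_L(s)+\eta+\beta$. Substituting this in (11) and (12) completes the proof. ∎

Proposition 6 nearly matches random coding when $s\ge L$. To reach higher rates, we split the block as in the straight-line bound of [8].

**Corollary 7.** *Let the shots come from a fixed finite set of AMCs, each with $m_j\ge2\max\{t,n_j-t\}$. If $M\ge8K$, then*
$$-\log P_e\le\Big(\sum_jC_j-\log M\Big)^++8\ell\delta+O\big(1+\log(\ell\log_2M)\big).$$

*Proof:* By (2), the assumption on $m_j$ gives $C_j^*-C_{0,j}\ge t(n_j-t)$. Let $r\in\{0,\dots,\ell\}$ be the smallest integer such that
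$$\log M\ge\log8+\sum_{j\le r}C_{0,j}+\sum_{j>r}C_j.$$
If $r=0$, Lemma 1 gives $P_e\ge1/4$. Otherwise, with probability at least $1/2$, the outputs of the shots $j>r$ leave a list of at least $4q^{\sum_{j\le r}C_{0,j}}$ messages.

Apply Proposition 6 to such a list on the first $r$ shots. Its parameters $s$ and $L$ are both at most $s'=\sum_{j\le r}(C_j^*-C_{0,j})$, so $\Phi_L(s)\le s'$. The minimality of $r$ gives
$$\sum_{j<r}(C_j-C_{0,j})<\sum_jC_j-\log M+\log8.$$
Hence $s'\le\sum_jC_j-\log M+\ell\delta+O(1)$, and the result follows. ∎

*Proof of Theorem 4:* If $C_0>0$, an MRD code of distance $2t+1$ has $q^{C_0}$ codewords [4], [5] and corrects every error. For independent uniform codewords, the union bound gives an average error probability of at most $(M-1)q^{-\ell C}$, so $E(R)\ge C-R$. The upper bound is Corollary 7 with identical shots. ∎

## IV. The Additive-Multiplicative Matrix Channel

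### A. The Reliability Function

For integers $0\le k\le n$ and $(k+t-n)^+\le a\le\min\{k,t\}$, define
$$\kappa(k,a)=a(n-k-t+a),\qquad\iota(k,a)=(k-a)(m-k-t).$$
Here $k$ stands for the rank of $X$, and $a$ for $\dim(\operatorname{col}X\cap\operatorname{col}W)$. Roughly speaking, the value $a$ occurs with probability $q^{-\kappa}$ and lets $\iota$ symbols through. Let
$$e_k(\rho)=\min_a\{\kappa(k,a)+\rho\,\iota(k,a)\},\qquad E^*(R)=\max_{0\le k\le n}\ \max_{0\le\rho\le1}\{e_k(\rho)-\rho R\},$$
and put $R_0=(m-n)(n-2t)^+$.

**Theorem 8.** *Assume $1\le t<n$ and $m\ge n+2\max\{t,n-t\}$. The reliability function of the AMMC is infinite for $0<R\le R_0$. For $R>R_0+\log(n+1)+\delta$,*
$$E^*(R)-2\log(t+1)-4\delta\ \le\ E(R)\ \le\ E^*(R)+\log(n+1)+13\delta.$$
*In particular, for fixed $n,m,t$ and every $R>R_0$, we have $\lim_{q\to\infty}E(R)=E^*(R)$.*

As in [1], we regard the AMMC as a channel $p(\mathcal Y|\mathcal X)$ from $\mathcal X=\operatorname{row}X$ to $\mathcal Y=\operatorname{row}(X+W)$. Its law is invariant under changes of basis of $\mathbb F_q^m$. Consequently, given $\mathcal X$, all outputs of the same *type* $(d,i)=(\dim\mathcal Y,\dim(\mathcal X\cap\mathcal Y))$ are equally likely.

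For $\dim\mathcal X=k$, the fraction of $d$-dimensional subspaces that have type $(d,i)$ is
$$f(d,i)=q^{(k-i)(d-i)}{k\brack i}{m-k\brack d-i}\Big/{m\brack d}.$$
Whenever it is nonzero, (1) gives
$$\gamma\le f(d,i)\,q^{i(m-k-d+i)}\le\gamma^{-2}.\tag{13}$$
The same count in $\mathbb F_q^n$ gives
$$\gamma\le P[\dim(\operatorname{col}X\cap\operatorname{col}W)=a]\;q^{\kappa(k,a)}\le\gamma^{-2}.\tag{14}$$

Let $F_{k,a}$ be the channel that maps a $k$-dimensional subspace to a uniformly random subspace of type $(k+t-a,k-a)$. By (13), it is $(\iota(k,a)+\delta)$-flat.

**Lemma 9.** *Under the assumptions of Theorem 8:*

*(a) If $\dim\mathcal X=k$, then $p(\mathcal Y|\mathcal X)\ge\gamma^2q^{-\kappa(k,a)}F_{k,a}(\mathcal Y|\mathcal X)$.*

*(b) If $k>t$, and $p_k$ is the law of the AMC on $k\times(m-k)$ matrices, then*
$$p\big(\operatorname{row}[I\ \ y]\,\big|\,\operatorname{row}[I\ \ x]\big)\ge\gamma^3q^{-\kappa(k,t)}p_k(y|x).$$

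*Proof:* The row and column spaces of $W$ are independent and uniform. By (13) and (14), with probability at least $\gamma^2q^{-\kappa(k,a)}$ we have both $\operatorname{row}W\cap\mathcal X=0$ and $\dim(\operatorname{col}X\cap\operatorname{col}W)=a$. In that event,
$$\operatorname{rank}(X+W)=\dim(\operatorname{col}X+\operatorname{col}W)=k+t-a,$$
and $\mathcal X+\mathcal Y=\mathcal X\oplus\operatorname{row}W$. The type is thus $(k+t-a,k-a)$, which proves (a).

If $y-x$ has rank $t$, the subspaces in (b) have type $(k,k-t)$. The number of outputs of this type is $q^{t^2}{k\brack t}{m-k\brack t}\le\gamma^{-1}|\mathcal T_{k\times(m-k),t}|$. So (b) follows from (a). ∎

*Proof of Theorem 8:* We treat the three claims in turn.

*Zero error.* If $u^TW=0$, then $u^TX\in\mathcal X\cap\mathcal Y$. Also $\mathcal Y\subseteq\mathcal X+\operatorname{row}W$. Hence every realization satisfies
$$i\ge k-a\ge k-t,\qquad0\le d-i\le t.\tag{15}$$
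Two inputs $[I\ x]$ and $[I\ x']$ of rank $n$ with a common output therefore have row spaces meeting in dimension at least $n-2t$. This means that $\operatorname{rank}(x-x')\le2t$. So a lifted MRD code [15] of distance $2t+1$, which has rate $R_0$, makes no errors.

*Lower bound.* Gallager's bound [14] states that $E(R)\ge-\log\Gamma-\rho R$ for $0\le\rho\le1$ and any input distribution $Q$, where
$$\Gamma=\sum_{\mathcal Y}\Big(\sum_{\mathcal X}Q(\mathcal X)\,p(\mathcal Y|\mathcal X)^{1/(1+\rho)}\Big)^{1+\rho}.$$
Take $Q$ uniform on the $k$-dimensional subspaces, and let $P(d,i)$ be the probability of type $(d,i)$. For a fixed $\mathcal Y$ of dimension $d$, a fraction $f(d,i)$ of the inputs give this type. Each of them has $p(\mathcal Y|\mathcal X)=P(d,i)/(f(d,i){m\brack d})$. By (15), at most $t+1$ values of $i$ occur for each $d$, so Hölder's inequality yields
$$\Gamma=\sum_d\Big(\sum_i\big(P(d,i)f(d,i)^\rho\big)^{1/(1+\rho)}\Big)^{1+\rho}\le(t+1)\,\mathbb E[f(d,i)^\rho].$$
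By (13) and (15), $f(d,i)\le\gamma^{-2}q^{-\iota(k,a)}$. Summing over $a$ with (14) gives $\Gamma\le(t+1)^2\gamma^{-4}q^{-e_k(\rho)}$, as required.

*Upper bound.* Consider a $(\lceil q^{\ell R}\rceil,\ell)$ code with $\ell$ large. Keep the better half of the messages. Every subcode of what remains has error probability at most $2P_e$. Next, keep the messages with the most frequent sequence $(k_1,\dots,k_\ell)$ of input dimensions. Their number $M_1$ satisfies
$$\log M_1\ge\ell R-\ell\log(n+1)-\log2.\tag{16}$$

Start with $a_j=(k_j+t-n)^+$, and write $\kappa=\sum_j\kappa(k_j,a_j)$ and $\iota=\sum_j\iota(k_j,a_j)$. Initially $\kappa=0$. Raising $a_j$ by one increases $\kappa$ by $n-k_j-t+2a_j+1$ and decreases $\iota$ by $m-k_j-t$. Call the ratio of these two numbers the *price* of the step. Prices increase with $a_j$, and they lie in $(0,1)$ because $m\ge n+2t$. Perform the available steps in order of increasing price, and stop as soon as
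$$\iota\le\log M_1-\ell\delta-\log4.\tag{17}$$

Suppose first that (17) is reached. Let $\rho$ be the last price paid, with $\rho=0$ if no step was taken. Each $a_j$ attains the minimum defining $e_{k_j}(\rho)$. If a step was taken, the two sides of (17) differ by at most $m$. Hence, by (16),
$$\kappa=\sum_je_{k_j}(\rho)-\rho\iota\le\ell\big(E^*(R)+\log(n+1)+\delta\big)+O(1).$$
By (17) and Lemma 1, the subcode has error probability at least $1/4$ on $\prod_jF_{k_j,a_j}$. Lemma 9(a) then gives $2P_e\ge\frac14\gamma^{2\ell}q^{-\kappa}$, which implies the stated bound.

Suppose now that (17) is never reached. We end with $a_j=\min\{k_j,t\}$ for all $j$, and
$$\kappa+\iota=\sum_je_{k_j}(1),\qquad\iota>\log M_1-\ell\delta-\log4.\tag{18}$$
Call shot $j$ *large* if $k_j>t$, and let $\ell_1$ be the number of large shots. The other shots contribute nothing to $\iota$. Thus $\ell_1\ge1$, by (16), (18) and the assumption on $R$.

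By (1), a random change of basis brings a given subspace to the form $\operatorname{row}[I\ x]$ with probability at least $\gamma$. We may therefore choose bases in the large shots so that at least $\gamma^{\ell_1}M_1$ messages have this form in all of them. Keep these messages.

Replace each large shot by the AMC $p_{k_j}$, and each other shot by the $\delta$-flat channel $F_{k_j,k_j}$. By Lemma 9, the error probability $P_e'$ on the new channel satisfies
$$2P_e\ge\gamma^{3\ell}q^{-\kappa}P_e'.$$
By Lemma 1, with probability at least $1/2$ the outputs of the shots that are not large leave at least $\frac12\gamma^\ell M_1$ messages. By (16) and the assumption on $R$, this exceeds $8q^{\ell R_0}$ for large $\ell$.

Each large shot satisfies $m-k_j\ge2\max\{t,k_j-t\}$. Since $m\ge2n$, it also has $C_{0,j}=(m-k_j)(k_j-2t)^+\le R_0$. So Corollary 7 applies, with $C_j\le\iota(k_j,t)+\delta$, and gives
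$$-\log P_e'\le(\iota+2\ell\delta-\log M_1)^++8\ell\delta+o(\ell).$$
By (18), the expression in parentheses is positive for large $\ell$. We conclude that
$$-\log P_e\le\sum_je_{k_j}(1)-\log M_1+13\ell\delta+o(\ell),$$
and (16) completes the proof. ∎

### B. The Best Input Rank

For fixed $k$, the graph of $\max_\rho\{e_k(\rho)-\rho R\}$ is the polygonal line through the points $(\iota(k,a),\kappa(k,a))$. It continues with slope $-1$ on the left and with value zero on the right. The polygonal part is an outage curve, similar to the diversity–multiplexing tradeoff of Zheng and Tse [16]. The part of slope $-1$ is where Proposition 6 is needed.

Just below the limiting capacity $(n-t)(m-n)$, the best rank is $k=n-t$, in agreement with [1]. At lower rates this changes. For $m\ge3n$, the value $e_k(1)$ increases with $k$, and every $\kappa(k,a)$ is at most $t(n-t)$. It follows that
$$E^*(R)=(n-t)(m-n-t)-R\qquad\text{for }R_0<R\le(n-t)(m-n-2t).$$
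Here the maximum is attained at $k=n$. Restricting $Q$ in Gallager's bound to inputs $[I\ x]$ multiplies $\Gamma$ by at most $\gamma^{-2}$. Thus, in this range, codes with the identity header used in [2] are asymptotically optimal.

## V. Extension to One-Shot Codes

Proposition 6 also applies with $\ell=1$. The term $\beta=n-t$, which is negligible for long blocks, cannot then be removed.

**Proposition 10.** *Consider the AMC with $t=1$ and $n\ge2$. Let $s$ be an integer with $n-1\le s\le m-2n+1$, and let $R=(n-1)(m-1)-s$. Then*
$$\lim_{q\to\infty}-\log P_e^*(q^R,1)=s+n-1,\qquad\text{whereas}\qquad\lim_{q\to\infty}E(R)=s.$$

*Proof:* We have $R-C_0\ge n$ and $m\ge3n-2$, so the second limit follows from Theorem 4. Proposition 6, with $L=\beta=n-1$, gives the upper bound for the first.

For the lower bound, we use a two-level code in the spirit of Roth [17]. Let $m_1=s+n-1$ and $m_2=m-m_1$, both of which are at least $n$. Place an MRD code of distance 3 in the first $m_1$ columns (a single word if $n=2$), and an MRD code of distance 2 in the others. The rate is $m_1(n-2)+m_2(n-1)=R$.

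Write $W=u[z_1\ z_2]$. The first code recovers $uz_1$. If $z_1\ne0$, this reveals the span of $u$, and at most one word of the second code is consistent with it. Thus $P_e\le P[z_1=0]\le q^{-m_1}$. ∎

## VI. Conclusions

We have determined the reliability functions of the AMC and the AMMC up to small additive terms, for packet lengths that include $m\ge2n$ and $m\ge3n$, respectively. In these ranges, algebraic structure eliminates errors up to the rate of an MRD code or its lifting. Slightly above that rate, no long code has a substantially better exponent than a random code.

Three questions are left open.

- Can the assumption on the packet length be removed? For the AMC with $2t\le n\le m<2(n-t)$, Proposition 6 gives $E(R)\le tm^2/(4(n-t))+7\delta$ for $R>C_0$. This does not match random coding.
- What is the exact exponent of one-shot codes as $q\to\infty$ for $t>1$? Proposition 10 suggests that it need not agree with the reliability function.
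- What happens when the rank of $W$ varies from shot to shot, or when $A$ may be singular?
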